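# Submodular Location Problems with Small Integer Gains: Limits on Improving the Greedy Bound

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Cornuejols, Fisher and Nemhauser [5] showed that the greedy heuristic attains at least a fraction $1-1/e$ of the optimum in the $K$-plant location problem with nonnegative profits. For 0-1 matrices with at most $d$ ones per column, Cornuejols and Thizy [6] found the exact ratio,

$$1-\frac kd\Big(\frac1d+\dots+\frac1{k+1}\Big)=1-\frac1e+\frac{1-1/e}{2d}+O(d^{-2}),\tag{1}$$

where $k$ is the least integer for which the sum in parentheses is at most 1.

Their proof of the guarantee needs only two facts. The greedy gains are nonincreasing integers bounded by $d$, and the optimum exceeds the current value by at most $K$ times the next gain. So (1) holds for every nondecreasing submodular objective with gains in $\{0,\dots,d\}$. For real gains, in contrast, Nemhauser and Wolsey [15] proved that polynomially many evaluations of the objective cannot improve on $1-1/e$. Integrality is therefore worth something. We ask how much it can be worth to any method that, like the greedy heuristic, only evaluates the objective.

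**The problem.** A *$d$-polymatroid* on $n$ sites is an integer-valued, nondecreasing, submodular set function $f$ with $f(\emptyset)=0$ and $f(\{j\})\le d$ for every site $j$. We wish to solve

$$z=\max\{f(S):|S|\le K\}.\tag{2}$$

An algorithm may be randomized, and only its evaluations of $f$ are counted. It has *ratio* $\alpha$ if its expected value is at least $\alpha z$ on every instance.

We prove four results. None needs a complexity assumption.

1. For fixed $c$ and $d$, an algorithm making $o(n^{c+1})$ evaluations has ratio at most $1-1/e+16(c/d)^{2/3}$.
2. For $c\le d$, the order $(c/d)^{2/3}$ is exact for examples of the Nemhauser–Wolsey type, which have two classes of interchangeable sites. For large $d$, no such example can show that (1) is optimal.
3. Already for $d=3$, some constant ratio below 1 requires $2^{\Omega(n)}$ evaluations. So an approximation scheme with polynomially many evaluations exists exactly when $d\le2$.
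4. For every $\varepsilon>0$ there is a constant $d$ for which no polynomial number of evaluations gives ratio $e/(e+1)+\varepsilon$. Here $e/(e+1)\approx0.731$.

We do not determine the optimal ratio over all $d$-polymatroids. For fixed $c$, its excess over $1-1/e$ remains between the orders $1/d$ and $d^{-2/3}$.

**Earlier work.** The examples of [15], generalized by Vondrák [18], use finely graded values. Scaling those of [15] to integers makes $d$ exponential in $K$ when $c$ is fixed.

For $d=2$, exact solution takes exponentially many evaluations (Lovász [14], Jensen and Korte [11]), but Lee, Sviridenko and Vondrák [13] gave an approximation scheme. For $d=3$ there are exponential bounds for exact matroid intersection [7], and approximation within some constant is NP-hard [12].

NP-hardness does not bound the number of evaluations. Indeed, a 0-1 location matrix can be recovered from polynomially many values of its objective [4], so our examples necessarily go beyond such matrices. See [1] for more on coverage with small sets, and [9] for another difference between coverage and general submodular objectives.

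## 2. Two-class functions: a bound for algorithms with few evaluations

Let $O$ be a set of $K$ sites, with $n\ge2K$, and consider

$$f(S)=g(|S\cap O|,\,|S\setminus O|).$$

This function is nondecreasing and submodular exactly when both first differences of $g$ are nonnegative and nonincreasing in both variables. We call $f$ *$c$-concealing* if, for some function $h$,

$$g(a,b)=h(a+b)\qquad\text{whenever }a\le c.$$

An evaluation then says nothing about $O$ unless it involves more than $c$ of its sites. This device is due to [15].

**Theorem 1:** Let $c,d\ge1$ be integers. There is a $K$, depending only on $c$ and $d$, such that every algorithm for (2) on $d$-polymatroids that makes $o(n^{c+1})$ evaluations for this $K$ has ratio at most

$$1-\frac1e+16\Big(\frac cd\Big)^{2/3}.$$

The exponent balances two losses. Concealment costs about $c/K$. Following an exponential decay by convex integer sequences, whose slopes are of order $d/K$, costs about $(K/d)^2$. We stagger the breakpoints of these sequences so that their sum has a smoothly varying slope.

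**Proof:** If $d<189c$, the bound exceeds 1. Otherwise put

$$t=\lfloor(d/7c)^{1/3}\rfloor\ge3,\qquad K=ct^2,\qquad w=ct,\qquad R=6t,\qquad D=KR=6t^2w.$$

*a) A piecewise linear slope.* For $k=0,\dots,2t$ let

$$x_k=\Big\lceil K\ln\frac R{R-2k}\Big\rceil .$$

Write $\bar x=x_{2t}$ and $w_k=x_{k+1}-x_k$. Before rounding, consecutive points are between $ct/3$ and $ct$ apart, so $1\le w_k\le w$. Also $K\le\bar x\le1.21K$.

Let $\ell$ be the piecewise linear function on $[0,\bar x]$ with $\ell(x_k)=R-2k$. At the nodes, $\ell(b)-Re^{-b/K}$ lies in $[0,R/K]$. Interpolating the convex function $Re^{-b/K}$ adds between $0$ and $Rw^2/(8K^2)$. Hence

$$Re^{-b/K}\le\ell(b)\le Re^{-b/K}+7/t.\tag{3}$$

Put $P(b)=D-\int_0^b\ell$. Then

$$De^{-b/K}-7b/t\le P(b)\le De^{-b/K}.\tag{4}$$

In particular $0<P(\bar x)\le D/3$. Each $P(x_k)$ is an integer, because the integral of $\ell$ over $[x_k,x_{k+1}]$ is $w_k(R-2k-1)$.

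*b) Staggered integer approximations.* For $i=1,\dots,K$ and integers $b=x_k+y$ with $0\le y\le w_k$, define

$$p_i(b)=P(x_k)-(R-2k-1)y-\min\Big\{y,\ w_k-y,\ \Big\lfloor\frac{iw_k}{2K}\Big\rfloor\Big\}.$$

For $b\ge\bar x$, put $p_i(b)=\max\{0,\,P(\bar x)-2t(b-\bar x)\}$. These definitions agree at the nodes.

Within block $k$, the decrements of $p_i$ are nonincreasing and lie between $R-2k-2$ and $R-2k$. So $p_i$ is a nonnegative, nonincreasing, convex integer sequence with $p_i(0)=D$. Moreover $p_1\ge p_2\ge\dots\ge p_K$.

The formula for $p_i(b)$ gives $P(b)$ if the minimum is replaced by $y(w_k-y)/w_k$. Both quantities lie in $[0,w/2]$, so

$$|p_i(b)-P(b)|\le w/2\qquad(0\le b\le\bar x).\tag{5}$$

Now let $y$ increase to $y+1\le w_k$, and put $u=K-2K(y+1)/w_k$. The minimum rises by one when $iw_k\ge2K(y+1)$, which holds for at least $\max(u,0)$ indices. It falls by one when $iw_k\ge2K(w_k-y)$, which holds for at most $\max(-u,0)+1$ indices. Otherwise it is unchanged. Therefore

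$$\sum_{i=1}^K\big(p_i(b)-p_i(b+1)\big)\ge K(R-2k-1)+u-1=K\ell(b+1)-1.\tag{6}$$

*c) The objective.* Define the concave increasing sequence

$$h(b)=wb+\sum_{i=1}^K\big(D-p_i(b)\big).$$

We claim that

$$h(b)-h(b-1)\ge p_1(b)\qquad(b\ge1).\tag{7}$$

For $b\le\bar x$, (3) and (6) bound the left side below by $w+De^{-b/K}-1$. By (4) and (5), the right side is at most $De^{-b/K}+w/2$, and $w\ge3$. For $b>\bar x$, either $p_1(b)=0$ or the left side is at least $2tK=D/3\ge p_1(b)$. This proves (7).

Let $g(a,b)=h(a+b)$ for $a\le c$. For $c\le a\le K$, let

$$g(a,b)=h(b+c)+\sum_{i=1}^{a-c}p_i(b+c)=w(b+c)+(a-c)D+\sum_{i>a-c}\big(D-p_i(b+c)\big).$$

The last expression shows that $g$ is concave and nondecreasing in $b$. The successive differences in $a$ are

$$h(b+1)-h(b),\ \dots,\ h(b+c)-h(b+c-1),\ p_1(b+c),\ p_2(b+c),\ \dots$$

They are nonnegative, and each is nonincreasing in $b$. By (7) they are also nonincreasing from left to right. Since $h(1)\le w+D\le7ct^3\le d$, the function $g$ defines a $d$-polymatroid.

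Put $z=(K-c)D\le g(K,0)$. Truncation preserves submodularity, so

$$f_O(S)=\min\{z,\ g(|S\cap O|,|S\setminus O|)\}$$

is a $c$-concealing $d$-polymatroid with optimum $z$. By (4) and (5),

$$h(K)\le K\big(D(1-1/e)+8.5w\big).$$

Since $t\ge3$ and $t\ge\frac34(d/7c)^{1/3}$, we obtain

$$\frac{h(K)}z\le\frac{1-1/e+17/(12t^2)}{1-1/t^2}\le1-\frac1e+\frac{2.31}{t^2}<1-\frac1e+16\Big(\frac cd\Big)^{2/3}.\tag{8}$$

*d) Concealment.* Choose $O$ uniformly at random, and let $f_0(S)=\min\{z,h(|S|)\}$. If $|S|\ge z+K$, then $f_O(S)=f_0(S)=z$. For a smaller set $S$, the two values can differ only if $|S\cap O|>c$. This has probability at most

$$\binom{z+K}{c+1}\Big(\frac Kn\Big)^{c+1}.$$

Fix the random choices of the algorithm, count its output as one more evaluation, and run it on $f_0$. With probability $1-o(1)$, the function $f_O$ gives the same answers. The output then has value at most $h(K)$. As (8) is strict, the theorem follows by taking $n$ large. ∎

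## 3. The exponent 2/3 is exact for two-class functions

One might expect a more careful rounding to reach the order $1/d$ of (1). The next result rules this out.

**Theorem 2:** Let $1\le c\le d$ and $\kappa=10^{-11}$. Every $c$-concealing $d$-polymatroid satisfies

$$h(K)\ge\Big(1-\frac1e+\kappa\Big(\frac cd\Big)^{2/3}\Big)f(O).$$

The proof touches $g$ from below by a smooth function, as is done in maximum principles for elliptic equations. At the point of contact, the two functions must have nearly equal mixed differences. That of $g$ is an integer, and we arrange for the other to be far from every integer.

**Proof:** Write $z=f(O)$ and $h(K)=(1-1/e+\varepsilon)z$. We may assume $z>0$. We may also assume $c<K$, since otherwise $h(K)=z$. Put $u(b)=z-h(b)$.

*a) The cost of concealment.* Let $M=K-c$ and $c\le b\le K$. Concavity in the first variable gives

$$z\le g(K,b-c)\le h(b)+M\big(h(b)-h(b-1)\big).$$

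That is, $u(b)\le u(b-1)M/(M+1)$. Concavity also gives $u(c)\le zM/K$. Since $(1+1/M)^{M+1/2}\ge e$,

$$u(K)\le z\,\frac MK\Big(1+\frac1M\Big)^{-M}\le\frac ze\cdot\frac{M+1/2}K .$$

Hence

$$\varepsilon\ge\frac c{2eK}.\tag{9}$$

Put $\rho=z/K^2\le d/K$. We shall prove

$$\varepsilon\ge\kappa\min(1,\rho^{-2}).\tag{10}$$

The theorem then follows from (9) if $K\le c^{1/3}d^{2/3}$, and from (10) otherwise.

Suppose that (10) fails, and let $\mu=\min(1,\rho)$. Together with (9), this gives

$$\varepsilon<\kappa,\qquad\rho\sqrt\varepsilon<\mu\sqrt\kappa,\qquad K>10^{10},\qquad\rho/K\le2e\kappa.\tag{11}$$

*b) Comparison with an exponential.* Let $\theta=1-1/K$, and put

$$G(a,b)=z\big(1-(1-a/K)\theta^b\big),\qquad E=g-G.$$

For $0\le b<K$, concavity in $a$ and the identity $g(1,b)=h(b+1)$ give

$$g(a,b)\le h(b)+a\big(h(b+1)-h(b)\big).\tag{12}$$

Taking $a=K$ shows that $x(b)=h(b+1)-h(b)-u(b)/K$ is nonnegative. From $u(b+1)=\theta u(b)-x(b)$ we get

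$$u(b)=z\theta^b-\sum_{j<b}\theta^{b-1-j}x(j).$$

Since $\theta^K\le1/e\le\theta^{K-1}$, the case $b=K$ yields $\sum_{j<K}x(j)\le e\varepsilon z$.

Concavity in $a$ also gives $g(a,b)\ge z-(1-a/K)u(b)$. Thus $E\ge0$ on $\{0,\dots,K\}^2$. By (12),

$$E(a,b)\le e\varepsilon z+Kx(b)\qquad(b<K).\tag{13}$$

*c) A place where the mixed difference is far from an integer.* Let

$$m(b)=\big[G(a+1,b)-G(a,b)\big]-\big[G(a+1,b+1)-G(a,b+1)\big]=\rho\theta^b.$$

For $0\le b<K$, these numbers lie in $[\rho/e,\rho]$, and consecutive ones are between $\rho/(eK)$ and $\rho/K$ apart.

An integer within $\mu/100$ of this interval is positive and at most $1.01\rho$. So the number of $b$ for which $m(b)$ is within $\mu/100$ of an integer is at most

$$1.01\rho\Big(\frac{e\mu K}{50\rho}+1\Big)\le\frac K{10}.$$

At least $K/3$ integers of $[K/4,3K/4]$ remain. One of them, $b_0$, has $Kx(b_0)\le3e\varepsilon z$. By (13),

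$$\operatorname{dist}(m(b_0),\mathbb Z)\ge\mu/100,\qquad E(a,b_0)\le11\varepsilon z\quad\text{for all }a.\tag{14}$$

*d) The point of contact.* Put $a_0=\lfloor K/2\rfloor$ and $A=275\varepsilon\rho$. Let $(a^*,b^*)$ minimize

$$\Psi(a,b)=E(a,b)+A(a-a_0)^2+\rho(b-b_0)^2$$

over $\{0,\dots,K\}^2$. The minimum $\Psi^*$ is at most $11\varepsilon\rho K^2$, and $E\ge0$. Hence

$$|a^*-a_0|\le K/5,\qquad|b^*-b_0|\le K\sqrt{11\varepsilon}.$$

In particular $0<b^*<K$ and $|m(b^*)-m(b_0)|\le4\rho\sqrt\varepsilon$.

Because $g$ is concave in each variable, the second differences of $\Psi$ are at most $2A$ in $a$ and at most $3\rho$ in $b$. Since $\Psi(a^*,b^*-1)\ge\Psi^*$, it follows that $\Psi(a^*,b^*+1)\le\Psi^*+3\rho$.

For $b\in\{b^*,b^*+1\}$, let $s_b=\Psi(a^*+1,b)-\Psi(a^*,b)$. Take $T=\lceil\varepsilon^{-1/2}\rceil$. By (9) and (11) we have $T\le K/4$, so $a^*\pm T\in[0,K]$. For either sign,

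$$\Psi^*\le\Psi(a^*\pm T,b)\le\Psi^*+3\rho\pm Ts_b+AT(T+1).$$

Therefore $|s_b|\le3\rho/T+2AT\le1103\rho\sqrt\varepsilon$.

Finally, $s_{b^*}-s_{b^*+1}+m(b^*)$ is an integer, since $g$ is integer-valued. Thus

$$\operatorname{dist}(m(b_0),\mathbb Z)\le2210\rho\sqrt\varepsilon<2210\mu\sqrt\kappa<\mu/100,$$

contrary to (14). This proves (10). ∎

**Corollary 1:** Uniformly for $1\le c\le d$, the infimum of $h(K)/f(O)$ over nonzero $c$-concealing $d$-polymatroids is

$$1-\frac1e+\Theta\big((c/d)^{2/3}\big).$$

The lower bound is Theorem 2. The upper bound comes from (8), or from $f(S)=|S|$ when $d<189c$.

## 4. Bounds for algorithms with any polynomial number of evaluations

Theorem 1 gives no information once $c$ is comparable to $d$. We now take a covering instance whose good solutions are close to the words of a code, and add a matroid rank function that penalizes every word but one. The matroids are those of Balcan and Harvey [2]. We include a short proof of the properties we need.

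Let $B_x$, $x\in X$, be sets of size $N$, any two of which share at most $\lambda$ elements. Write $B_J=\bigcup_{x\in J}B_x$. Let the integers $L\ge2$ and $\tau\le N$ satisfy

$$\tau\ge L\lambda/2,\qquad j\tau-\binom j2\lambda\ge N\quad(L\le j\le2L-2).\tag{15}$$

Define

$$F(S,J)=|S\cup B_J|-(N-\tau)|J|,\qquad r(S)=\min\Big\{N,\ \min_{J\subseteq X,\ |J|<L}F(S,J)\Big\}.$$

Define $r_x$ in the same way from $X\setminus\{x\}$.

**Property 1:** The functions $r$ and $r_x$ are matroid rank functions, and:

(i) $r(S)\le|S\setminus B_J|+\tau|J|$ whenever $|J|<L$;

(ii) $r_x(B_x)=N$;

(iii) for each $S$, we have $r_x(S)=r(S)$ for all but at most $L-1$ values of $x$.

**Proof:** If $|J|=j$, then $F(\emptyset,J)\ge j\tau-\binom j2\lambda$. This is nonnegative for $j<L$, so $r(\emptyset)=0$. Adding one element raises $r$ by 0 or 1.

If $r(S)=N$ or $r(T)=N$, the submodular inequality follows from monotonicity. Otherwise let $J$ and $J'$ attain the two minima. As $F$ is jointly submodular,

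$$r(S)+r(T)\ge F(S\cup T,J\cup J')+F(S\cap T,J\cap J').$$

The last term is at least $r(S\cap T)$. The preceding one is at least $r(S\cup T)$, by definition if $|J\cup J'|<L$ and by (15) otherwise. The same argument applies to $r_x$.

Statement (i) follows from $|B_J|\le N|J|$. For (ii), if $x\notin J$ and $|J|=j<L$, then

$$F(B_x,J)\ge N+j\big(\tau-(j+1)\lambda/2\big)\ge N.$$

For (iii), fix a set $J$ attaining $r(S)$, taking $J=\emptyset$ if $r(S)=N$. Removing any $x\notin J$ leaves the value unchanged. ∎

Let $\operatorname{cov}(S)$ count the rows of a 0-1 matrix covered by the columns in $S$. Our objectives will be $f=\operatorname{cov}+Wr$ and $f_x=\operatorname{cov}+Wr_x$, for a positive integer $W$. Suppose that $f$ has optimum at most $z_0$, while $f_x$ has optimum at least $z_1$ for every $x$ in some $X_0\subseteq X$. Then an algorithm making at most $Q$ evaluations has ratio at most

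$$\frac{z_0}{z_1}+\frac{L(Q+1)}{|X_0|}.\tag{16}$$

To see this, fix its random choices, count its output as an evaluation, and run it on $f$. By (iii), all but $L(Q+1)$ of the functions $f_x$ give the same answers. Now average over $x\in X_0$.

**Theorem 3:** There is an $\varepsilon_0>0$ such that every algorithm with ratio $1-\varepsilon_0$ on 3-polymatroids makes at least $2^{\varepsilon_0n}$ evaluations on some instances with arbitrarily large $n$.

**Proof:** *a) The code.* Expander codes [16] provide constants $\Delta\ge2$ and $\gamma>0$ with the following property. For arbitrarily large $N$, there are $N/2$ homogeneous parity equations on $N$ bits such that:

- each bit occurs in $\Delta$ equations, and each equation has $2\Delta$ bits;
- every word of weight $j\le\gamma N$ violates at least $j$ equations.

Let $X_0$ be the set of solutions, so that $|X_0|\ge2^{N/2}$.

Let $Y$ consist of the words violating at most $\gamma N/8$ equations. The second property, applied to a difference of two words, shows that any two words of $Y$ are at distance at most $\gamma N/4$ or more than $\gamma N$. Being within distance $\gamma N/4$ is therefore an equivalence relation on $Y$. Distinct solutions lie in distinct classes, so we can choose a set $X\supseteq X_0$ of class representatives.

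Put $B_x=\{(v,x_v):v=1,\dots,N\}$. Condition (15) holds with $L=2$, $\lambda=(1-\gamma)N$ and $\tau=\lceil(1-\gamma/2)N\rceil$.

*b) The matrix.* We adapt the cycles used in reductions to three-dimensional matching [10]. Using auxiliary bits for partial sums, split each equation into equations of length three. Let $M=O(N)$ be the number of these short equations.

Give each bit one *slot* for every short equation containing it. Give each original bit one further, special slot. For a bit with $s$ slots, form a cycle of $2s$ rows, label its edges alternately 0 and 1, and assign one edge of each label to each slot.

For each slot $\sigma$ and each $\beta\in\{0,1\}$, introduce a column covering the two ends of the corresponding edge. If $\sigma$ is the special slot of $v$, this column is also the matroid element $(v,\beta)$. Otherwise it covers a third row, named $(\sigma,\beta)$.

For each short equation, with slots $\sigma_1,\sigma_2,\sigma_3$, and each of its four solutions $(\beta_1,\beta_2,\beta_3)$, introduce a column covering the three rows $(\sigma_i,1-\beta_i)$.

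Let $W=1$, and evaluate $r$ on the matroid elements of $S$ only. Then $f$ and all $f_x$ are 3-polymatroids on $n=O(N)$ sites. Set $K=4M+N$. There are $12M+2N=3K-N$ rows.

Each $x\in X_0$ extends to a solution of the short equations. The $K$ corresponding columns cover every row and include $B_x$. So $f_x$ has optimum $3K$.

*c) The optimum of $f$.* Put $\xi=\gamma N/(16\Delta)$. Suppose that $|S|\le K$ and $f(S)\ge3K-\xi$. Then $r(S)\ge N-\xi$, and at most $\xi$ rows are uncovered. Since each column contributes at most 3, at most $\xi$ rows are covered more than once. Call these at most $2\xi$ rows *faulty*.

On a cycle without faulty rows, $S$ selects exactly the edges of one label. Assign that label to the bit, and assign the remaining bits arbitrarily. A short equation is satisfied if none of its six rows, and no row of its three cycles, is faulty.

Thus at most $2\Delta\xi=\gamma N/8$ short equations fail, and no more original equations fail. The word formed by the original bits lies in $Y$, hence within distance $\gamma N/4$ of some $x\in X$. By Property 1(i), for large $N$,

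$$r(S)\le\tau+\gamma N/4+2\xi<N-\xi,$$

a contradiction. The theorem follows from (16), with $z_0=3K-\xi$ and $z_1=3K$. ∎

**Corollary 2:** For fixed $d$, every constant ratio below 1 is attainable with polynomially many evaluations if and only if $d\le2$.

**Proof:** Theorem 3 covers $d\ge3$. For $d\le2$, call $S$ a matching if $f(S)=2|S|$, and let $\nu$ be the largest size of a matching. By considering a maximal matching inside an optimal solution, we see that

$$z\le\min\{2K,\ K+\nu,\ f(\{1,\dots,n\})\}.$$

For fixed $\varepsilon>0$, the local search of [13] finds a matching of size $\nu'\ge(1-\varepsilon)\nu$ with polynomially many tests. Truncating it to $K$ sites, or extending it greedily, gives at least the same minimum with $\nu'$ in place of $\nu$. ∎

For larger $d$, a code with a stronger local test gives an explicit ratio. A *cube* is a three-dimensional affine subspace of $\mathbb F_q^m$, and a *quadratic* is a polynomial of degree at most 2. A *table* assigns a quadratic to each cube. It is tested by choosing a uniform point $y$ and two independent uniform cubes through $y$, and checking that their entries agree at $y$.

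**Theorem (Bhangale, Dinur and Livni Navon [3], degree 2):** There are constants $\beta_1,\beta_2>0$ such that the following holds for all sufficiently large prime powers $q$ and all $m\ge3$. If a table passes the test with probability at least $\xi\ge\beta_1q^{-1/2}$, then some quadratic on $\mathbb F_q^m$ agrees with the table on at least a fraction $\beta_2\xi$ of the cubes.

**Theorem 4:** For every $\varepsilon>0$ there are constants $d$ and $\varepsilon_1>0$ such that every algorithm with ratio $e/(e+1)+\varepsilon$ on $d$-polymatroids makes at least $n^{\varepsilon_1\ln n}$ evaluations on some instances with arbitrarily large $n$.

**Proof:** The rows below follow Feige's partition systems [8], and their sampling follows Trevisan [17]. Fix a small $\eta>0$, and put

$$M=\lceil2/\eta^2\rceil,\qquad\xi=\frac{\eta^3}{16M^2},\qquad\delta=\frac{\beta_2\xi}2,\qquad L=\Big\lceil\frac4{\eta\delta}\Big\rceil.$$

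Choose an integer $k$ and a prime $q$, both large in terms of these constants. Only $m$ tends to infinity.

*a) Columns and matroid.* Let $K$ be the number of cubes. The columns are the pairs $(C,\pi)$ with $\pi$ a quadratic on the cube $C$. Hence $n=q^{10}K\le q^{10+4m}$.

Let $X=X_0$ be the set of quadratics on $\mathbb F_q^m$, and let $B_x=\{(C,x|_C):C\text{ a cube}\}$. Distinct quadratics agree at a fraction at most $2/q$ of the points, so we may take $\lambda=2K/q$. With $N=K$ and $\tau=\lceil\eta\delta K/2\rceil$, condition (15) holds once $q$ is large enough that $\lambda\le\tau/(2L)$.

*b) A random row.* Choose a uniform point $y$, independent uniform cubes $C_1,\dots,C_k$ through $y$, and a uniform map $\sigma:\mathbb F_q\to\{1,\dots,k\}$. This row is covered by the columns $(C_i,\pi)$ with $\sigma(\pi(y))=i$.

Let $\omega(S)$ be the probability that $S$ covers the row. Each single column has probability $1/K$, and $\omega(B_x)=1$.

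Fix $S$ with $|S|\le K$, and let $J=\{x:|S\cap B_x|\ge\delta K\}$. Then $|J|\le2/\delta$. Otherwise $j=\lceil2/\delta\rceil$ members of $J$ would give $|S|\ge j\delta K-\binom j2\lambda>K$.

Put $S_1=S\cap B_J$, $S_2=S\setminus B_J$ and $s=|S_1|/K$. Property 1(i) gives

$$r(S)\le(1-s+2\eta)K.\tag{17}$$

In c) and d) we show that

$$\omega(S)\le1-(1-s)e^{-(1-s)}+4\eta.\tag{18}$$

*c) The columns of $S_2$ rarely agree.* Call a cube *light* if it carries at most $M$ columns of $S_2$. Let $p$ be the probability that $C_1$ and $C_2$ are light and carry columns of $S_2$ that agree at $y$. We claim that $p\le\eta^3/8$.

Form a random table as follows. On each light cube carrying columns of $S_2$, choose one of them uniformly. On every other cube, choose a uniform quadratic. If the claim fails, the expected probability of passing the test is at least $p/M^2>2\xi$.

There are only $q^{O(m^2)}$ global quadratics, while $K\ge q^{m-3}$. By Hoeffding's inequality, with probability $1-o(1)$ none of them agrees with $\delta K$ entries of the second kind. Also $|S_2\cap B_x|<\delta K$ for every $x$. Some table therefore passes with probability at least $\xi$, yet agrees with each quadratic on fewer than $2\delta K=\beta_2\xi K$ cubes. This contradicts [3] and proves the claim.

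For $v\in\mathbb F_q$, let $a_v$ be the fraction of indices $i$ for which $C_i$ carries a column of $S_1$ with value $v$ at $y$. Define $b_v$ likewise from $S_2$.

If some $b_v$ exceeds $\eta$, then either at least $\eta k/2$ of the $C_i$ are not light, or at least $\eta^2k^2/8$ ordered pairs of light ones carry agreeing columns of $S_2$. By Markov's inequality,

$$\Pr\big(\max_vb_v>\eta\big)\le\frac2{M\eta}+\frac{8p}{\eta^2}\le2\eta.\tag{19}$$

*d) The uncovered probability.* Let $U$ and $V$ be the average numbers of columns of $S_1$ and of $S_2$ on $C_1,\dots,C_k$. Then $\sum a_v\le U$ and $\sum b_v\le V$. Also $\mathbb EU=s$ and $\mathbb EV\le1-s$.

Given $y$ and the cubes, the row is uncovered with probability at least $\prod_v\max(0,1-a_v-b_v)$. Each factor is at least $(1-a_v)e^{-b_v}-b_v(a_v+b_v)$. If $\max b_v\le\eta$, the product is therefore at least

$$(1-U)e^{-V}-\eta(U+V).\tag{20}$$

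It remains to show that $U$ is concentrated. Let $\nu(C)\le|J|$ count the columns of $S_1$ on $C$. Put $\psi(y)=\mathbb E[\nu(C)\mid y\in C]-s$, and let $\bar\psi(C)$ be the mean of $\psi$ on $C$.

Two independent points of a uniform cube coincide with probability $q^{-3}$, and otherwise form a uniform pair of distinct points. As $\psi$ has mean zero, this gives $\mathbb E\bar\psi^2\le q^{-3}\mathbb E\psi^2$. Hence

$$\mathbb E\psi^2=\mathbb E[\nu\bar\psi]\le|J|\,q^{-3/2}(\mathbb E\psi^2)^{1/2}.$$

It follows that $\operatorname{Var}U\le|J|^2(k^{-1}+q^{-3})\le\eta^2$.

By Jensen's inequality, $\mathbb E[(1-U)e^{-V}]\ge(1-s)e^{-(1-s)}-\eta$. With (19) and (20), this proves (18).

*e) Bounded columns.* Let $D=\lceil q^{10}/\eta^2\rceil$, and draw $DK$ independent rows. Except with probability at most $2^ne^{-2\eta^2DK}=o(1)$, every $S$ covers at most $(\omega(S)+\eta)DK$ of them.

The number $Z$ of ones in a column has mean $D$ and variance at most $D$. Thus

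$$\mathbb E[Z;\,Z>2D]\le2\,\mathbb E(Z-D)^2/D\le2.$$

Delete every row covered by a column with more than $2D$ ones. The expected number deleted is at most $2n\le2\eta^2DK$. So some sample satisfies all the coverage bounds and loses at most $\eta DK$ rows. Fix this matrix.

Take $W=\lceil D/e\rceil$. Then $f$ and all $f_x$ are $d$-polymatroids with $d=3D$, which does not depend on $m$. For every feasible $S$, (17) and (18) give

$$\frac{f(S)}{DK}\le1-(1-s)\big(e^{-(1-s)}-e^{-1}\big)+O(\eta)\le1+O(\eta).$$

On the other hand, $f_x(B_x)\ge(1+1/e-\eta)DK$. Finally,

$$|X_0|=q^{\binom{m+2}2}=n^{\Omega(\ln n)}.$$

For sufficiently small $\eta$, the theorem follows from (16). ∎

## REFERENCES

1. A. Badanidiyuru, R. Kleinberg and H. Lee, "Approximating Low-Dimensional Coverage Problems", Proc. Symposium on Computational Geometry (2012); arXiv:1112.0689.

2. M.-F. Balcan and N.J.A. Harvey, "Submodular Functions: Learnability, Structure, and Optimization", SIAM J. Comput. 47 (2018).

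3. A. Bhangale, I. Dinur and I. Livni Navon, "Cube vs. Cube Low Degree Test", Proc. Innovations in Theoretical Computer Science (2017).

4. D. Chakrabarty and Z. Huang, "Recognizing Coverage Functions", SIAM J. Discrete Math. 29 (2015).

5. G. Cornuejols, M.L. Fisher and G.L. Nemhauser, "Location of Bank Accounts to Optimize Float: An Analytic Study of Exact and Approximate Algorithms", Management Science 23 (1977).

6. G. Cornuejols and J.-M. Thizy, "Location Problems, Set Covering Problems and the Greedy Algorithm", Working Paper 25-80-81, Carnegie-Mellon University.

7. I. Doron-Arad, A. Kulik and H. Shachnai, "You (Almost) Can't Beat Brute Force for 3-Matroid Intersection", preprint (2024).

8. U. Feige, "A Threshold of ln n for Approximating Set Cover", J. ACM 45 (1998).

9. Y. Filmus, R. Schwartz and A.V. Smal, "Separating Coverage and Submodular: Maximization Subject to a Cardinality Constraint", arXiv:2411.05553 (2024).

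10. M.R. Garey and D.S. Johnson, *Computers and Intractability*, Freeman (1979).

11. P.M. Jensen and B. Korte, "Complexity of Matroid Property Algorithms", SIAM J. Comput. 11 (1982).

12. V. Kann, "Maximum Bounded 3-Dimensional Matching is MAX SNP-Complete", Inform. Process. Lett. 37 (1991).

13. J. Lee, M. Sviridenko and J. Vondrák, "Matroid Matching: The Power of Local Search", SIAM J. Comput. 42 (2013).

14. L. Lovász, "The Matroid Matching Problem", in *Algebraic Methods in Graph Theory*, North-Holland (1981).

15. G.L. Nemhauser and L.A. Wolsey, "Best Algorithms for Approximating the Maximum of a Submodular Set Function", Math. of Oper. Res. 3 (1978).

16. M. Sipser and D.A. Spielman, "Expander Codes", IEEE Trans. Inform. Theory 42 (1996).

17. L. Trevisan, "Non-Approximability Results for Optimization Problems on Bounded Degree Instances", Proc. ACM Symposium on Theory of Computing (2001).

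18. J. Vondrák, "Symmetry and Approximability of Submodular Maximization Problems", SIAM J. Comput. 42 (2013).
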